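# A short proof of variable-selection consistency for the validation set approach in linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Keywords:** Check loss; Convexity; Cross-validation; Model selection

**Abstract.** We revisit the theorem of Kim, Lee, Shin and Jung (2025) that one random split, scored by the check loss, identifies the true linear quantile regression model when the training fraction tends to zero. We give a short proof in which one comparison lemma is used twice, once on each part of the sample. No misspecified fit has to be analyzed, and the original identifiability condition is not needed. We use two uniformity conditions that are absent from the printed statement. They are automatic for identically distributed errors and bounded covariates, and counterexamples show that the theorem is false if either is omitted. The same lemma handles SCAD and adaptive LASSO fits in fixed dimension.

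## 1. Introduction

In least squares regression, cross-validation (CV) identifies the true model when almost all observations are reserved for validation (Shao, 1993). Yang (2007) proved consistency for a single split and general regression procedures, assuming that one procedure is asymptotically better than the other. In quantile regression, both fitting and validation use the check loss $\rho_q(t)=t\{q-I(t<0)\}$ of Koenker and Bassett (1978). The counterpart of Shao's result for this loss is the main theorem of Kim et al. (2025, Theorem 2.3). They obtain it from separate lemmas for over-specified and under-specified models, relying on the asymptotic theory of regression quantiles and an identifiability condition. Bousselmi and Ciuperca (2026) treat expectiles in a similar framework.

The contribution of this note is a short proof based on one observation: on either part of the sample, the check loss asymptotically ranks coefficient vectors by their distance from a single point. On the training set, this makes each correctly specified fit an orthogonal projection. On the validation set, it makes the selected fit at least as close to the truth as the fit of the true model. Under-specified models are then excluded at once, and over-specified models are excluded by Pythagoras' theorem.

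The tools are classical. The quadratic expansion follows Pollard (1991) and Knight (1998), the comparison lemma is a variant of Lemma 2 of Hjort and Pollard (1993), and the comparison of nested projections is familiar from least squares. Beyond elementary probability, we quote only Pollard's convexity lemma.

The theorem as printed is false, so we prove a corrected statement. It has the same conclusion, adds two uniformity conditions and drops the identifiability condition. Section 4 shows that neither addition can be omitted. Our comparison with Kim et al. (2025) is based on their article, as its supplementary proofs were not available to us.

## 2. Variable selection in quantile regression

Fix $0<q<1$ and $p$, and let

$$y_i=x_i'\beta_q+\epsilon_i,\qquad i=1,\ldots,n, \tag{1}$$

with nonrandom $x_i\in\mathbb R^p$. The $y_i$ are independent, with distribution functions $F_i$ and continuous densities $f_i$, and $F_i(\xi_i)=q$ at $\xi_i=x_i'\beta_q$. A model is a set $M\subseteq\{1,\ldots,p\}$, with coefficient space $H_M=\{b\in\mathbb R^p:b_j=0\text{ for }j\notin M\}$. The true model $M^*$ is the support of $\beta_q$. We call $M$ over-specified if $M\supsetneq M^*$ and under-specified if $M\not\supseteq M^*$.

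The training set $\mathcal T$ is a uniformly random subset of $\{1,\ldots,n\}$ of size $n_c$, independent of the responses. Its complement $\mathcal V$, of size $n_v$, is the validation set. Let $\hat\beta^M$ minimize $\sum_{i\in\mathcal T}\rho_q(y_i-x_i'b)$ over $b\in H_M$, and let $\hat M$ minimize

$$CVS(M)=\frac1{n_v}\sum_{i\in\mathcal V}\rho_q(y_i-x_i'\hat\beta^M). \tag{2}$$

Ties in either minimization may be broken in any measurable way. The following conditions are those of Kim et al. (2025).

- (C1) $0<\inf_i f_i(\xi_i)\le\sup_i f_i(\xi_i)<\infty$.
- (C2) $n_c\to\infty$ and $n_v/n\to1$.
- (C3) $\max_{i\le n}\|x_i\|=o(\sqrt n)$.
- (C4) $n^{-1}\sum_{i\le n}x_ix_i'\to\Sigma_0$, a positive definite matrix.
- (C5) $n^{-1}\sum_{i\le n}f_i(\xi_i)x_ix_i'\to\Sigma_1$, a positive definite matrix.

Their condition (C6), which we do not use, asks that the average check loss of each under-specified model have a positive lower limit. Our two uniformity conditions are:

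- (U1) $\sup_i|F_i(\xi_i+t)-q-f_i(\xi_i)t|=o(|t|)$ as $t\to0$.
- (U2) $n^{-1}\sum_{i\le n}\|x_i\|^2I(\|x_i\|>\eta\sqrt{n_c})\to0$ for every $\eta>0$.

Condition (U1) holds if the continuity of $f_i$ at $\xi_i$ is uniform in $i$. This covers identically distributed errors and, under (C1), errors from a common scale family.

Condition (U2) holds for bounded covariates. More generally, it holds whenever the training sample itself satisfies (C3) and (C4) in probability, which is what the classical theory (Koenker, 2005) asks of the sample used for fitting. Indeed, $n_c^{-1}\sum_{i\in\mathcal T}\|x_i\|^2I(\|x_i\|\le\eta\sqrt{n_c})$ then tends to $\operatorname{tr}\Sigma_0$ in probability. By Fatou's lemma, its mean $n^{-1}\sum_{i\le n}\|x_i\|^2I(\|x_i\|\le\eta\sqrt{n_c})$ has lower limit at least $\operatorname{tr}\Sigma_0$, and (U2) follows from (C4).

We give $\mathbb R^p$ the inner product $\langle u,v\rangle=u'\Sigma_1v$, with norm $\|\cdot\|_\Sigma$, and write $\Pi_M$ for the orthogonal projection onto $H_M$ in this inner product. Put $z_i=x_i/\sqrt{n_c}$ and $\psi_i=q-I(\epsilon_i<0)$. For $S\in\{\mathcal T,\mathcal V\}$, define

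$$L_S(u)=\frac{n_c}{|S|}\sum_{i\in S}\{\rho_q(\epsilon_i-z_i'u)-\rho_q(\epsilon_i)\},\qquad W_S=\frac{n_c}{|S|}\Sigma_1^{-1}\sum_{i\in S}\psi_iz_i .$$

The convex function $L_S$ is the centered and rescaled check loss on $S$ at $b=\beta_q+u/\sqrt{n_c}$. Lemma 2.1 says that the two losses have the same curvature, and that only the training loss keeps a random center. The random vectors in both lemmas may depend on all of the data.

**Lemma 2.1.** *Assume (C1)–(C5), (U1) and (U2).*

*(a) For $S\in\{\mathcal T,\mathcal V\}$ and any random vectors $u_n=O_p(1)$,*

$$L_S(u_n)=\tfrac12\|u_n-W_S\|_\Sigma^2-\tfrac12\|W_S\|_\Sigma^2+o_p(1).$$

*(b) $W_{\mathcal V}=o_p(1)$ and $W_{\mathcal T}=O_p(1)$. For each fixed $a\ne0$, $\langle a,W_{\mathcal T}\rangle$ converges in distribution to $N(0,q(1-q)a'\Sigma_0a)$.*

Lemma 2.2 turns this local expansion into a global comparison, with no bound assumed on $u_n$.

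**Lemma 2.2.** *Under the same conditions, let $S\in\{\mathcal T,\mathcal V\}$, and let $u_n,v_n$ be random vectors with $v_n=O_p(1)$ and $L_S(u_n)\le L_S(v_n)$. Then*

$$\|u_n-W_S\|_\Sigma^2\le\|v_n-W_S\|_\Sigma^2+o_p(1).$$

*In particular, $u_n=O_p(1)$.*

Both lemmas are proved in Appendix A. Applying Lemma 2.2 first to $\mathcal T$ and then to $\mathcal V$ gives the theorem.

**Theorem 2.3.** *Assume (C1)–(C5), (U1) and (U2). Then $P(\hat M=M^*)\to1$.*

*Proof.* Write $\hat u_M=\sqrt{n_c}(\hat\beta^M-\beta_q)$ and $W=W_{\mathcal T}$. If $M\supseteq M^*$, then $\beta_q\in H_M$, so $\hat u_M$ minimizes $L_{\mathcal T}$ over $H_M$. Pythagoras' theorem and Lemma 2.2 with $v_n=\Pi_MW$ give

$$\|\hat u_M-\Pi_MW\|_\Sigma^2=\|\hat u_M-W\|_\Sigma^2-\|\Pi_MW-W\|_\Sigma^2=o_p(1). \tag{3}$$

Since $n_c\,CVS(M)-L_{\mathcal V}(\hat u_M)$ is the same for all models, $L_{\mathcal V}(\hat u_{\hat M})\le L_{\mathcal V}(\hat u_{M^*})$. Here $\hat u_{M^*}=O_p(1)$ by (3), and $W_{\mathcal V}=o_p(1)$. Lemma 2.2 therefore gives

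$$\|\hat u_{\hat M}\|_\Sigma^2\le\|\hat u_{M^*}\|_\Sigma^2+o_p(1)=O_p(1). \tag{4}$$

If $\hat M$ omits some $j\in M^*$, the $j$th coordinate of $\hat u_{\hat M}$ is $-\sqrt{n_c}\beta_{q,j}$, which diverges. By (4), the probability of this tends to zero.

If $M\supsetneq M^*$, fix $a\in H_M$ orthogonal to $H_{M^*}$ with $\|a\|_\Sigma=1$. On the event $\{\hat M=M\}$, Pythagoras' theorem, (3) and (4) give

$$\langle a,W\rangle^2\le\|\Pi_MW\|_\Sigma^2-\|\Pi_{M^*}W\|_\Sigma^2\le o_p(1).$$

Thus $P(\hat M=M)\le P(|\langle a,W\rangle|\le\delta)+o(1)$ for every $\delta>0$. Since $\langle a,W\rangle$ has a nondegenerate normal limit, $P(\hat M=M)\to0$. There are finitely many models, so the proof is complete. ∎

## 3. Variable selection in penalized quantile regression

Lemma 2.2 also gives a version of Theorem 3.1 of Kim et al. (2025), with the candidate fits made explicit. We keep $p$ fixed and normalize the training criterion as in Wu and Liu (2009):

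$$\sum_{i\in\mathcal T}\rho_q(y_i-x_i'b)+n_c\sum_{j=1}^p p_{\lambda,j}(|b_j|). \tag{5}$$

The SCAD penalty (Fan and Li, 2001) is continuous and nondecreasing, equals $\lambda t$ on $[0,\lambda]$, and is constant beyond a fixed multiple of $\lambda$. The adaptive LASSO penalty (Zou, 2006) is $\lambda t/|\tilde\beta_j|^\gamma$, where $\gamma>0$ and $\tilde\beta$ is the unpenalized training fit of the full model. If $\tilde\beta_j=0$, we force $b_j=0$. Set $\alpha=1/2$ for SCAD and $\alpha=(1+\gamma)/2$ for the adaptive LASSO.

For each $\lambda$ in a finite set $\Lambda_n$, take a local minimizer of (5). In this section, $\hat M$ is the support of the one with the smallest validation loss.

**Theorem 3.1.** *Assume the conditions of Theorem 2.3 and $n_c^\alpha\min\Lambda_n\to\infty$. If the fits along some sequence $\lambda_n\in\Lambda_n$ are $\sqrt{n_c}$-consistent, then $P(\hat M=M^*)\to1$.*

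*Proof.* Write the selected fit as $\beta_q+\hat u/\sqrt{n_c}$, with tuning value $\hat\lambda$. Lemma 2.2 on $\mathcal V$ gives $\hat u=O_p(1)$, so $P(\hat M\supseteq M^*)\to1$. By convexity, the one-sided derivatives of $L_{\mathcal T}$ at $\hat u$ along the $j$th basis vector $e_j$ are at most $\max_\pm|L_{\mathcal T}(\hat u\pm e_j)-L_{\mathcal T}(\hat u)|$ in absolute value. This is $O_p(1)$ by Lemma 2.1.

Let $j\notin M^*$. With probability tending to one, the penalty is linear in $|u_j|$ on $[0,|\hat u_j|]$. Its slope is $\sqrt{n_c}\hat\lambda$ for SCAD and $n_c^\alpha\hat\lambda/|\sqrt{n_c}\tilde\beta_j|^\gamma$ for the adaptive LASSO. Both diverge in probability, the latter by (3). Once the slope exceeds the derivative bound, local minimality forces $\hat u_j=0$. ∎

The required consistent fit exists under the usual tuning rates. For SCAD with $\lambda_n\to0$, minimize (5) over a fixed closed ball about $\beta_q$ on which the coordinates in $M^*$ stay away from zero. For large $n$, the penalty on this ball is smallest at $\beta_q$, so the rescaled minimizer satisfies $L_{\mathcal T}(u_n)\le L_{\mathcal T}(0)$. By Lemma 2.2 the fit is $\sqrt{n_c}$-consistent, and hence interior with probability tending to one.

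For the adaptive LASSO with $\sqrt{n_c}\lambda_n\to0$, let $G$ be $L_{\mathcal T}$ plus the increment of the penalty on the coordinates in $M^*$. This increment is convex and is $o_p(1)$ uniformly on compact sets, so the proof of Lemma 2.2 applies to $G$. The rescaled minimizer of (5) satisfies $G(u_n)\le G(0)$, and hence $u_n=O_p(1)$.

## 4. Counterexamples

We now show that (C1)–(C6) do not imply consistency if either (U1) or (U2) is omitted. Take $p=1$, $q=1/2$, $\beta_q=1$ and $x_i>0$, so that the models are $\emptyset$ and $M^*=\{1\}$. Put $D_S=\sum_{i\in S}x_i\operatorname{sgn}(y_i)$.

The check loss on $S$ is convex in $b$, with derivative $-D_S/2$ at $b=0$ almost surely. If $D_{\mathcal T}D_{\mathcal V}<0$, then $\hat\beta^{M^*}$ has the sign of $D_{\mathcal T}$, and

$$n_v\{CVS(M^*)-CVS(\emptyset)\}\ge-\tfrac12D_{\mathcal V}\hat\beta^{M^*}>0.$$

In both examples $P(D_{\mathcal T}D_{\mathcal V}<0)\to1/2$, so $\limsup_n P(\hat M=M^*)\le1/2$. Both satisfy (C1)–(C5) with $\Sigma_0=\Sigma_1=1$. Both also have $P(y_i>1/2)\ge1/8$ for all $i$. Hence $\liminf_n n^{-1}\sum_{i\le n}\rho_{1/2}(y_i)>0$ almost surely, which is (C6).

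**Example 4.1** (only (U1) fails). Let $x_i=1$, and take any split sizes satisfying (C2). Give $\epsilon_i$ a continuous symmetric density that equals $1$ at zero and has $P(|\epsilon_i|\le1)\le2^{-i}$. By the Borel–Cantelli lemma, almost surely $\operatorname{sgn}(y_i)=\operatorname{sgn}(\epsilon_i)$ for all but finitely many $i$. Therefore $(D_{\mathcal T}/\sqrt{n_c},D_{\mathcal V}/\sqrt{n_v})$ converges in distribution to a pair of independent standard normal variables, which have opposite signs with probability $1/2$.

**Example 4.2** (only (U2) fails). Let the errors have the common density $\max(1-|t|,0)$. Put $x_i=\sqrt{2k}$ if $i=k^2$, and $x_i=2^{-i}$ if $i$ is not a square. Let $n_c\to\infty$ with $n_c=o(\sqrt n)$.

Outside an event of probability at most $(n_c/n)(\sqrt n+2)\to0$, the set $\mathcal T$ contains no square and $|\epsilon_i|>x_i$ for all $i\in\mathcal T$. Then $D_{\mathcal V}\ge\sqrt2-1>0$, because every square index lies in $\mathcal V$ and has $y_i>0$. Also $D_{\mathcal T}=\sum_{i\in\mathcal T}2^{-i}\operatorname{sgn}(\epsilon_i)$. This sum is symmetric and never zero, so it is negative with probability $1/2$.

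## 5. Discussion

The proof is short because it bounds the selected fit directly in (4). It uses nothing about an under-specified fit except that one coefficient is wrongly zero. No limit or rate for such fits is required, and neither is any moment of the errors. The condition $n_v/n\to1$ has a clear role: it gives $W_{\mathcal V}=o_p(1)$, so that validation measures distance from the true coefficients. The convexity lemma is a fixed-dimensional tool, and we make no claim about the separate result of Kim et al. (2025, Theorem 3.4) for diverging $p$.

## Appendix A. Proofs of the lemmas

We use the convexity lemma (Pollard, 1991; Hjort and Pollard, 1993, Lemma 1): *if random convex functions on $\mathbb R^p$ converge in probability at each point to a finite nonrandom function, then they converge in probability uniformly on every compact set.*

**Proof of Lemma 2.1.** By (C4), $(n_c/n)\sum_{i\le n}\|z_i\|^2$ is bounded. By (U2), we can let $\eta_n\in(0,1]$ tend to zero so slowly that

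$$\kappa_n=\frac{n_c}{n}\sum_{i\le n}\|z_i\|^2I(\|z_i\|>\eta_n)\to0.$$

Call $i$ *large* if $\|z_i\|>\eta_n$, and *small* otherwise.

We first record a law of large numbers. For each $n$, let $w_1,\ldots,w_n\ge0$ be independent of one another and of the split. Suppose that, for a constant $K$, $Ew_i\le K\|z_i\|^2$ for all $i$ and $w_i\le K\|z_i\|$ for small $i$. Then

$$\frac{n_c}{|S|}\sum_{i\in S}w_i-\frac{n_c}{n}\sum_{i\le n}Ew_i=o_p(1). \tag{A.1}$$

Indeed, $P(i\in S)=|S|/n$, so the large indices contribute at most $2K\kappa_n$ in mean absolute value. For $i\ne j$ we have $P(i,j\in S)\le(|S|/n)^2$, so the variables $I(i\in S)w_i$ with $i$ small have nonpositive covariances. The contribution of the small indices thus has mean zero and variance at most

$$\frac{n_c}{|S|}\cdot\frac{n_c}{n}\sum_{i\text{ small}}Ew_i^2\le\frac{n_c}{|S|}\,K^2\eta_n\cdot\frac{n_c}{n}\sum_{i\le n}\|z_i\|^2\to0.$$

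(a) Integrating the derivative of $\rho_q$ gives the identity of Knight (1998),

$$r_i(t):=\rho_q(\epsilon_i-t)-\rho_q(\epsilon_i)+t\psi_i=\int_0^t\{I(\epsilon_i<s)-I(\epsilon_i<0)\}\,ds .$$

Hence $0\le r_i(t)\le|t|$, and

$$Er_i(t)=\int_0^t\{F_i(\xi_i+s)-q\}\,ds=\{\tfrac12f_i(\xi_i)+d_i(t)\}t^2,$$

where $d_i(0)=0$ and, by (U1), $\sup_i|d_i(t)|\to0$ as $t\to0$. Moreover, $d_i(t)$ is bounded uniformly in $i$ and $t$: away from $t=0$ this follows from $0\le r_i(t)\le|t|$ and (C1).

For fixed $u$, (A.1) therefore applies to $w_i=r_i(z_i'u)$. The remainder $(n_c/n)\sum_i d_i(z_i'u)(z_i'u)^2$ is $o(1)$ over the small indices and $O(\kappa_n)$ over the large ones. By (C5),

$$L_S(u)+\langle u,W_S\rangle=\frac{n_c}{|S|}\sum_{i\in S}r_i(z_i'u)=\tfrac12\|u\|_\Sigma^2+o_p(1).$$

The left side is convex in $u$, so the convergence is uniform on compact sets. We may therefore substitute $u_n=O_p(1)$ and complete the square.

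(b) The $\psi_i$ are independent and identically distributed, with mean zero and variance $q(1-q)$, and they are independent of the split. For every $a$,

$$E\langle a,W_S\rangle^2=q(1-q)\frac{n_c}{|S|}\cdot\frac1n\sum_{i\le n}(a'x_i)^2 .$$

By (C2) and (C4), this gives $W_{\mathcal T}=O_p(1)$ and $W_{\mathcal V}=o_p(1)$.

Next, (A.1) with $w_i=(a'z_i)^2$ gives $\sum_{i\in\mathcal T}(a'z_i)^2=a'\Sigma_0a+o_p(1)$. Also $E\max_{i\in\mathcal T}\|z_i\|^2\le\eta_n^2+\kappa_n\to0$. The characteristic function of $\psi_1$ satisfies $\varphi(s)=\exp\{-q(1-q)s^2/2+o(s^2)\}$ as $s\to0$. Given $\mathcal T$, the characteristic function of $\langle a,W_{\mathcal T}\rangle=\sum_{i\in\mathcal T}\psi_ia'z_i$ is therefore

$$\prod_{i\in\mathcal T}\varphi(t\,a'z_i)=\exp\{-\tfrac12q(1-q)t^2a'\Sigma_0a\}+o_p(1).$$

Taking expectations, by bounded convergence, gives the normal limit. ∎

**Proof of Lemma 2.2.** Fix $\delta>0$, and let $A_n$ be the event that $\|u_n-W_S\|_\Sigma^2>\|v_n-W_S\|_\Sigma^2+\delta$. On $A_n$, let $\bar u_n$ be the point of the segment from $v_n$ to $u_n$ at which

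$$\|\bar u_n-W_S\|_\Sigma^2=\|v_n-W_S\|_\Sigma^2+\delta.$$

Off $A_n$, put $\bar u_n=v_n$. Then $\bar u_n=O_p(1)$ by Lemma 2.1(b), and $L_S(\bar u_n)\le L_S(v_n)$ by convexity. Lemma 2.1(a) gives

$$0\ge L_S(\bar u_n)-L_S(v_n)=\tfrac12\delta\,I(A_n)+o_p(1),$$

so $P(A_n)\to0$. ∎
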